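# A Pure Exploitation ADP Algorithm for Concave Single-Asset Problems with a Changing Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*— Nascimento and Powell showed that, under a fixed unknown distribution, a pure exploitation algorithm learns the optimal slopes of a concave single-asset problem at the states it visits infinitely often. We let the distribution change at every iteration, and we make the conclusion quantitative. The problems have a finite horizon $T$, finitely many post-decision states, concave value functions with bounded slopes, and a unit response property: one more unit on hand raises the optimal asset level by zero or one. We keep the greedy decisions and the two sample slopes per period, and replace the averaging and projection steps. With high probability, on every interval of iterations at once, the sum of the squared slope errors at the visited states is $\tilde O(T^3M)$ plus a term for the drift at those states. Here $M$ is the number of distinct states visited in the interval. Over $N$ iterations with $K-1$ jumps and further variation $\Delta$, the total error for fixed $T$ is $\tilde O(\sqrt{KMN}+(M\Delta)^{1/3}N^{2/3})$, without knowledge of $K$, $\Delta$ or $N$. When $N$ is large relative to the capacity, both terms are optimal up to logarithms among methods with the same feedback. Almost sure convergence is retained when the distribution is fixed or converges in total variation.**

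## I. Introduction

We study problems in which one asset is bought, sold or stored over periods $t=0,\dots,T$, while prices and demands follow an exogenous Markov process. The state after a decision consists of an information state and an asset level. The optimal value functions are concave and piecewise linear in the level, so their slopes determine the optimal decisions.

Nascimento and Powell [1] proposed the SPAR-MultiPeriod algorithm for this class, building on [4] and [5]. In each iteration it follows one sample path, acts greedily, samples the two slopes next to each visited level, averages, and restores concavity. Their main theorem states that the slopes next to every state visited infinitely often converge almost surely to the optimal ones. Full treatments of related models are given in [2] and [3]. These theorems require the same distribution in every iteration, and they give no rate.

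When an iteration is a day or a season of a real system, the distribution need not stay fixed, and the algorithm can then fail. With one period, one unit and the harmonic stepsize of [1], its estimate is a running mean. If the true slope jumps from 0 to 1 after $N/2$ iterations, the error is at least $1/2$ in each of the next $N/2$.

Finite-time guarantees for pure exploitation are more recent. Liang et al. [6] and Maran et al. [7] prove regret of order $\sqrt N$ for problems with exogenous dynamics. Both assume a fixed distribution, and both reuse each observed input at all controlled states or at a spanning set of them. For general Markov decision processes that change, Mao et al. [8] and Wei and Luo [9] obtain regret of order $\Delta^{1/3}N^{2/3}$ under total variation $\Delta$. Wei and Luo also obtain $\sqrt{KN}$ with $K-1$ jumps, and they need no prior knowledge of the changes. These methods use optimism and restarts, and their bounds concern the whole run and grow with the number of state-action pairs. Changing demand has also been treated for the newsvendor problem [10] and for base-stock policies with lead times [11].

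Two stronger guarantees are out of reach for general problems, because they already fail for bandits. One is a near-optimal bound on every interval of iterations [12]. The other is a polylogarithmic number of mistakes per change [13]. In both cases the obstacle is that a change at an unused action goes unnoticed.

The main contribution of this paper is that both guarantees hold, without exploration, for concave single-asset problems that satisfy conditions (A1)–(A3) below. Theorem 1 bounds the slope errors on every interval, whatever happened before it. The bound involves only the states visited in the interval and the drift at those states. Unvisited states enter through a logarithm. The same theorem gives the almost sure conclusion of [1] for the new algorithm. Theorem 2 transfers the bound to the decisions: with $K-1$ jumps and a fixed margin, $O(K\log^2N)$ decisions are suboptimal with high probability. Theorem 3 shows that the slope rates are optimal up to logarithms for fixed $T$ and large $N$.

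Several ingredients are borrowed. The leveling step comes from [5], and dyadic blocks from [12]. Choosing a window by comparing confidence intervals goes back to Lepski's method and [14]; see [15] for changing distributions. Upper and lower bounding sequences are used in [16] and [1]. Losing only a factor $1+1/T$ per period is an idea of Jin et al. [17]. Variation budgets and the batched form of the lower bound follow [18]. The new ingredients are a projection that levels to confidence limits in order of age, a locality inequality for sample slopes, and bounding sequences built from the algorithm's own future iterates.

Section II defines the problem class, and Section III checks the assumptions for the applications of [1]. Section IV gives the algorithm, Section V its analysis, and Section VI the lower bounds. Section VII concludes.

## II. The Problem Class

The post-decision state in period $t$ is $S_t=(W_t,R_t)\in\mathcal S=\mathcal W\times\{0,\dots,B\}$, where $\mathcal W$ is finite and $B,T\ge1$. At the start of period $t$ an exogenous input $\xi_t=(W_t,c_t)$ is revealed. The number $c_t(y,z)$ is the best contribution among the decisions that move the post-decision level from $y$ to $z$. It is $-\infty$ if there is no such decision. Finite contributions are bounded, and any discount factor is absorbed into them. Prices, demands and vector-valued decisions enter through $c_t$, which need not have finite support.

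The problem is faced repeatedly. At the start of iteration $n$, kernels $\mathcal P^n_0,\dots,\mathcal P^n_{T-1}$, an initial level $R^n_{-1}$ and an input $\xi^n_0$ are chosen. They may depend on everything that has happened so far. Let $\mathcal F^n_t$ be the history through the decision in period $t$ of iteration $n$. Given $\mathcal F^n_t$, the input $\xi^n_{t+1}$ has law $\mathcal P^n_t(\cdot\mid W^n_t)$. The kernels are never revealed. The setting of [1] is the case in which they do not depend on $n$.

A value function is represented by an array of slopes $v(w,r)$, $1\le r\le B$. For an input $\xi=(w,c)$, put

$$\Phi(\xi,v,y)=\max_z\Big\{c(y,z)+\sum_{r=1}^z v(w,r)\Big\},\qquad G(\xi,v,r)=\Phi(\xi,v,r)-\Phi(\xi,v,r-1).\tag{1}$$

We call $G$ the *sample slope*. The dynamic programming operator and the optimal slopes of iteration $n$ are

$$(H^n_tv)(w,r)=\int G(\xi,v,r)\,\mathcal P^n_t(d\xi\mid w),\qquad v^{*,n}_t=H^n_tv^{*,n}_{t+1},\qquad v^{*,n}_T=0.$$

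Fix closed intervals $\mathcal J_t$ of length at most one, with $\mathcal J_T=\{0\}$. The length is a choice of units. Let $\mathcal C_t$ be the set of arrays that are nonincreasing in $r$ and have entries in $\mathcal J_t$. We assume the following for every possible input and every kernel.

**(A1)** For each $y$, the levels $z$ with $c(y,z)>-\infty$ form a nonempty integer interval, on which $c(y,\cdot)$ is concave.

**(A2)** *Unit response.* Let $z(y,\lambda)$ be the smallest maximizer of $c(y,z)+\lambda z$. Then $z(y,\lambda)-z(y-1,\lambda)\in\{0,1\}$ for all real $\lambda$ and $1\le y\le B$.

**(A3)** For $v\in\mathcal C_{t+1}$, the sample slopes $G(\xi_{t+1},v,r)$ lie in $\mathcal J_t$, and $H^n_tv$ is nonincreasing in $r$.

Condition (A3) is the boundedness and concavity of the value functions, with concavity needed only in expectation. It gives $v^{*,n}_t\in\mathcal C_t$.

The proof in [1] invokes conditions on the operator that are not listed there, and (A2) plays that role here. Local sampling needs some condition of this kind. Suppose that each stored unit doubles and that level 1 is forced in period 0. Then slope 2 of period 0 is the sum of slopes 3 and 4 of period 1, and slope 4 is never sampled.

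Slope $r$ is *adjacent* to level $y$ if $r\in\{y,y+1\}\cap\{1,\dots,B\}$. For $s=(w,y)$, write

$$|v|_s=\max\{|v(w,r)|:\ r\text{ adjacent to }y\}.$$

## III. Applications

Assume that all prices lie in $[0,1]$ and that demands and purchase limits are nonnegative integers. Take $\mathcal J_t=[0,1]$ for $t<T$.

### A. Forward Contracts

For $t<T$, up to $\bar x$ contracts can be bought at price $P^G$. Thus $c_t(y,z)=-P^G(z-y)$ for $0\le z-y\le\bar x$. In the last period, $c_T(y,y)=P^E\min(\hat D,y)$, where $P^E$ is the energy price and $\hat D$ the demand.

Condition (A1) is immediate. The level $z(y,\lambda)$ is either $y$ or $\min(B,y+\bar x)$, and the choice does not depend on $y$. This gives (A2). The sample slope is $P^E1_{\{\hat D\ge r\}}$ in the last period. Earlier it is

$$\max\{\min(P^G,v(w,r)),\ v(w,r+\bar x)\},$$

with the second term omitted if $r+\bar x>B$. Both expressions lie in $[0,1]$ and are nonincreasing in $r$, so (A3) holds for every distribution.

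### B. Inventory System

After a loss of $\hat R$ units, the stock is $y^-=\max(0,y-\hat R)$. Up to $\min(\hat D,y^-)$ units are sold at price $P^s$, and up to $\bar x$ are bought at price $P^r\le P^s$. The function $c(y,\cdot)$ is the value of a parametric linear program with integer solutions, which gives (A1). Condition (A2) follows from

$$z(y,\lambda)=\min\big\{B,\ y^--\min(\hat D,y^-)1_{\{\lambda\le P^s\}}+\bar x1_{\{\lambda>P^r\}}\big\}.$$

An extra unit is lost, sold, kept, or used in place of a purchase, so the sample slopes lie in $[0,1]$. Without losses, $\Phi$ is the value of a network flow problem with supply $y$. It is then concave in $y$, and (A3) holds for every distribution. With losses, concavity in expectation must be assumed, as it is in [1].

## IV. The SPAR-Window Algorithm

The only tuning parameter is a confidence level $\delta\in(0,1)$. Define

$$\Lambda_j=\ln\big(8T|\mathcal S|j^3/\delta\big).$$

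Number the samples of each slope $(t,w,r)$ as $1,2,\dots$. A *block* consists of the samples numbered $(i-1)2^k+1,\dots,i2^k$, for some $i\ge1$ and $k\ge0$. A completed block of length $m$ that ends with sample $j$ has three attributes:

- its *start*, the iteration that produced its first sample;
- its *mean* $\mu$;
- its *radius* $\rho=\sqrt{\Lambda_j/(2m)}$.

For each slope and each length, the algorithm stores the latest completed block and the running sum of the block in progress.

To *level* a vector $v$ with a block of slope $r$ means to perform

$$v(r')\leftarrow\max\{v(r'),\mu-\rho\}\ \ (r'\le r),\qquad\text{then}\qquad v(r')\leftarrow\min\{v(r'),\mu+\rho\}\ \ (r'\ge r).\tag{2}$$

Each operation is a maximum or minimum with a nonincreasing vector, and $\mu\in\mathcal J_t$. Leveling therefore keeps $v$ nonincreasing, with entries in $\mathcal J_t$.

> **STEP 0:** Choose any $\bar v^0_t\in\mathcal C_t$. Keep $\bar v^n_T=0$ for all $n$. Set $n=1$.
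>
> **STEP 1:** Observe $\xi^n_0$. Let $R^n_0$ be the smallest maximizer in $\Phi(\xi^n_0,\bar v^{n-1}_0,R^n_{-1})$.
>
> **STEP 2:** For $t=0,\dots,T-1$:
>
> - **2a:** Observe $\xi^n_{t+1}$. Let $R^n_{t+1}$ be the smallest maximizer in $\Phi(\xi^n_{t+1},\bar v^{n-1}_{t+1},R^n_t)$.
> - **2b:** For each $r$ adjacent to $R^n_t$, record $G(\xi^n_{t+1},\bar v^{n-1}_{t+1},r)$ as the next sample of slope $(t,W^n_t,r)$, and update its blocks.
> - **2c:** Starting from $\bar v^{n-1}_t(W^n_t,\cdot)$, level with every stored completed block of the slopes $(t,W^n_t,\cdot)$, in order of increasing start. Break ties by any fixed rule. The result is $\bar v^n_t(W^n_t,\cdot)$. The other information states keep their slopes.
>
> **STEP 3:** Increase $n$ by one and return to STEP 1.

*Fig. 1. The SPAR-Window algorithm.*

The decisions and the samples are those of [1]. There are no bonuses, random decisions or restarts. The extra cost is $O(\log n)$ stored numbers per slope and at most $B(1+\log_2n)$ leveling operations per period.

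Two features of STEP 2c matter. A block moves other slopes only as far as its confidence limits, so a rarely sampled slope cannot overwrite an accurate one. Newer blocks are applied last, so old data cannot overrule recent data, even at another level.

## V. Convergence Analysis

The error at state $s$ in iteration $n$ is

$$e^n_t(s)=|\bar v^{n-1}_t-v^{*,n}_t|_s.$$

For an interval $I$ of iterations, the drift at $s$ is

$$\varepsilon_t(s,I)=\sup_{k,l\in I}\ \sup_{v\in\mathcal C_{t+1}}|H^k_tv-H^l_tv|_s.$$

For finite $I$, define

$$M(I)=\max_{t<T}\#\{S^n_t:n\in I\},\qquad \mathcal E(I)=\max_{t<T}\sum_{n\in I}\varepsilon_t(S^n_t,I)^2.$$

We write $\|H^k-H^l\|$ for the maximum of $|H^k_tv-H^l_tv|_s$ over $t$, $s$ and $v\in\mathcal C_{t+1}$. By (A3), it is at most the largest total variation distance between corresponding kernels.

***Theorem 1:*** Assume (A1)–(A3). There is an almost surely finite random iteration $n_0$, with $\mathbb P(n_0=1)\ge1-\delta$, such that the following hold almost surely for all $t<T$.

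(a) For every interval $I=\{a,\dots,b\}$ with $a\ge n_0$,

$$\sum_{n\in I}\ \max_{n\le k\le b}e^k_t(S^n_t)^2\ \le\ 450\,T^3M(I)\Lambda_b^2+72\,T^2\mathcal E(I).\tag{3}$$

(b) If $\sup_{k,l\ge a}\|H^k-H^l\|\to0$ as $a\to\infty$, then $e^n_t(s)\to0$ for every state $s$ visited infinitely often in period $t$.

For a fixed distribution, part (b) is the conclusion of Theorem 1 of [1]. Part (a) supplies a rate at each state. If the distribution is constant on $I$ and $s$ is visited $m\ge1$ times during $I$, then

$$e^b_t(s)\le22\Lambda_b\sqrt{T^3M(I)/m},$$

whatever the distributions were before $I$.

The proof uses four lemmas. The first shows that uncertainty about a sample slope is controlled by the two slopes next to the greedy decision. Its constant is one, which prevents exponential growth in $T$.

***Lemma 1:*** Let $\xi=(w,c)$ satisfy (A1) and (A2), and let $L\le v\le U$ be arrays nonincreasing in $r$. Then $G(\xi,L,r)\le G(\xi,U,r)$ for every $r$. If $z$ is a maximizer in $\Phi(\xi,v,y)$ and $r$ is adjacent to $y$, then

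$$G(\xi,U,r)-G(\xi,L,r)\le|U-L|_{(w,z)}.\tag{4}$$

*Proof:* We suppress $\xi$ and $w$, and write slopes with subscripts. For $0\le j\le B+1$, define the marginal cost $p_j(y)$ as follows. It is $c(y,j-1)-c(y,j)$ if both levels are feasible from $y$. It is $-\infty$ if $j$ is at most the smallest feasible level, and $+\infty$ if $j$ exceeds the largest.

By (A1), $p_j(y)$ is nondecreasing in $j$. We have $z(y,\lambda)\ge j$ exactly when $\lambda>p_j(y)$. Hence (A2) gives

$$p_j(r)\le p_j(r-1)\le p_{j+1}(r),\qquad 0\le j\le B.\tag{5}$$

For nonincreasing $v$, the value $\Phi(v,y)$ is the sum of three parts: a constant, the $v_j$ with $p_j(y)=-\infty$, and the terms $(v_j-p_j(y))^+$ with $p_j(y)$ finite. Put $A_j=[L_j,U_j]$ for $1\le j\le B$, and $A_0=A_{B+1}=\emptyset$. Then

$$\Phi(U,y)-\Phi(L,y)=\sum_{j=1}^B\operatorname{length}\big(A_j\cap(p_j(y),\infty)\big).$$

So $G(U,r)-G(L,r)$ is the sum of the lengths of the sets

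$$E_j=A_j\cap(p_j(r),p_j(r-1)].$$

This proves monotonicity. By (5) the sets $E_j$ are disjoint. To prove (4), it suffices to show that their union lies in $A_z$ or in $A_{z+1}$.

Write $p_j=p_j(y)$. Optimality of $z$ gives $p_z\le v_z\le U_z$ if $z\ge1$, and $L_{z+1}\le v_{z+1}\le p_{z+1}$ if $z<B$. Below, $\lambda$ is a point of $E_j$.

*Case $r=y+1$.* By (5), $E_j\subset A_j\cap(p_{j-1},p_j]$.

- Suppose $z\ge1$ and $L_z\le p_z$. For $j\le z$ we have $L_z\le L_j\le\lambda\le p_z\le U_z$. For $j>z$ we have $L_z\le p_z<\lambda\le U_j\le U_z$. The union lies in $A_z$.
- Otherwise $E_j$ is empty for $j\le z$, since $L_j\ge L_z>p_z\ge p_j$. For $j>z+1$ we have $L_{z+1}\le p_{z+1}<\lambda\le U_{z+1}$. The union lies in $A_{z+1}$.

*Case $r=y$.* By (5), $E_j\subset A_j\cap(p_j,p_{j+1}]$.

- Suppose $z<B$ and $U_{z+1}\ge p_{z+1}$. For $j>z$ we have $L_{z+1}\le p_{z+1}<\lambda\le U_{z+1}$. For $j\le z$ we have $L_{z+1}\le L_j\le\lambda\le p_{z+1}\le U_{z+1}$. The union lies in $A_{z+1}$.
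- Otherwise $E_j$ is empty for $j>z$, since $U_j\le U_{z+1}<p_{z+1}\le p_j$. For $j<z$ we have $L_z\le\lambda\le p_z\le U_z$. The union lies in $A_z$. ■

The second lemma contains all the probability in the proof. Put

$$h^n_t=H^n_t\bar v^{n-1}_{t+1},\qquad q^n_t(\cdot)=\mathbb P(S^n_t\in\cdot\mid\mathcal F^n_{t-1}),\qquad\beta=1+1/T.$$

A completed block of slope $(t,w,r)$ is *accurate* if its mean is within its radius of the average of $h^n_t(w,r)$ over the iterations that supplied its samples.

***Lemma 2:*** There is an almost surely finite $n_0$, equal to 1 with probability at least $1-\delta$, with two properties. Every completed block with start at least $n_0$ is accurate. For all $n_0\le a\le b$, $1\le t\le T$ and $s\in\mathcal S$,

$$\sum_{n=a}^bq^n_t(s)\le\beta\Big(\sum_{n=a}^b1_{\{S^n_t=s\}}+T\Lambda_a\Big),\tag{6}$$

$$\sum_{n=a}^bq^n_t\big(\mathcal S\setminus\{S^a_t,\dots,S^{n-1}_t\}\big)\le\beta\big(\#\{S^a_t,\dots,S^b_t\}+T\Lambda_a\big).\tag{7}$$

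*Proof:* Whether iteration $n$ supplies a sample to a given block is $\mathcal F^n_t$-measurable. If it does, the sample has conditional mean $h^n_t(w,r)$ and lies in an interval of length at most one. By the Azuma–Hoeffding inequality, a block ending with sample $j$ is completed and inaccurate with probability at most $2\exp(-\Lambda_j)$. At most $j$ blocks of a slope end with sample $j$. The sum of these probabilities over all blocks is therefore at most $(\delta/4)\sum_jj^{-2}<\delta/2$.

Next, let $Y_n$ be adapted indicators with conditional means $q_n$. Since $1-\exp(-1/T)\ge1/(T+1)$, the process

$$\exp\sum_{n=a}^b\Big(\frac{q_n}{T+1}-\frac{Y_n}{T}\Big),\qquad b\ge a,$$

is a nonnegative supermartingale with mean at most one. By Ville's maximal inequality, outside an event of probability $\exp(-\Lambda_a)$ we have $\sum_a^bq_n\le\beta(\sum_a^bY_n+T\Lambda_a)$ for all $b$.

Apply this to the indicator of $S^n_t=s$, and to the indicator that $S^n_t$ differs from $S^a_t,\dots,S^{n-1}_t$. This gives (6) and (7). The failure probabilities sum to at most $T(|\mathcal S|+1)\sum_a\exp(-\Lambda_a)<\delta/2$.

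Thus no event fails with probability at least $1-\delta$. By the Borel–Cantelli lemma, almost surely only finitely many fail. Take $n_0$ to be the first iteration later than the starts of all failed events. ■

From here on we fix a sample path with $n_0<\infty$, and the argument is deterministic. The next lemma says that the projection is nearly as good as any recent window, although it never selects one.

***Lemma 3:*** Let $n_0\le\tau\le n$. Suppose slope $(t,w,r)$ was sampled $m\ge1$ times in iterations $\tau,\dots,n$, and $j$ times in iterations $1,\dots,n$. Then

$$\min_{\tau\le k\le n}h^k_t(w,r)-\sqrt{8\Lambda_j/m}\ \le\ \bar v^n_t(w,r)\ \le\ \max_{\tau\le k\le n}h^k_t(w,r)+\sqrt{8\Lambda_j/m}.$$

*Proof:* Let $\bar h$ be the maximum on the right. Let $m'$ be the largest power of two with $2m'-1\le m$, so that $m'>m/4$. The stored block of length $m'$ for this slope lies within its last $2m'-1$ samples. It therefore starts at or after $\tau$, it is accurate, and its radius satisfies $\rho\le\sqrt{2\Lambda_j/m}$.

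Consider the last execution of STEP 2c for $(t,w)$ up to iteration $n$. Just after leveling with this block, $v(r)\le\mu+\rho\le\bar h+2\rho$.

Every block applied later also starts at or after $\tau$, and so is accurate. By (2), such a block can raise $v(r)$ only if it belongs to a slope $r'\ge r$, and only to its lower confidence limit. That limit is at most an average of values $h^k_t(w,r')$ with $\tau\le k\le n$. By (A3), $h^k_t(w,r')\le h^k_t(w,r)\le\bar h$. The upper bound is therefore preserved.

The lower bound is symmetric: a later block can lower $v(r)$ only from a slope $r'\le r$, where $h^k_t(w,r')\ge h^k_t(w,r)$. ■

We now define the bounding sequences. Fix $I=\{a,\dots,b\}$ with $n_0\le a\le b\le\infty$. For $n\in I$, define entrywise

$$U^n_t=\sup_{k\in I,\,k\ge n}\max\{\bar v^{k-1}_t,v^{*,k}_t\},\qquad L^n_t=\inf_{k\in I,\,k\ge n}\min\{\bar v^{k-1}_t,v^{*,k}_t\}.$$

Both arrays belong to $\mathcal C_t$. The width $D^n_t(s)=|U^n_t-L^n_t|_s$ lies in $[0,1]$, is nonincreasing in $n$, and vanishes for $t=T$. It bounds $e^k_t(s)$ for all $k\ge n$ in $I$. For $t<T$, put

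$$g^n_t=\sum_{s'}q^n_{t+1}(s')D^n_{t+1}(s').$$

***Lemma 4:*** Let $t<T$, let $\tau<n$ belong to $I$, and let $S^\tau_t=s$. Suppose $\sqrt{8\Lambda_j/m}\le\bar\rho$ whenever Lemma 3 is applied to a slope adjacent to $s$ and a window $\tau,\dots,k-1$ with $k\in I$, $k\ge n$. Then

$$D^n_t(s)\le g^\tau_t+2\varepsilon_t(s,I)+2\bar\rho.\tag{8}$$

*Proof:* Write $s=(w,y)$ and $\varepsilon=\varepsilon_t(s,I)$, and let $r$ be adjacent to $y$. For $k\in I$ with $k\ge\tau$, both $\bar v^{k-1}_{t+1}$ and $v^{*,k}_{t+1}$ are at most $U^\tau_{t+1}$. By the monotonicity in Lemma 1,

$$\max\{h^k_t(w,r),\,v^{*,k}_t(w,r)\}\le(H^k_tU^\tau_{t+1})(w,r)\le(H^\tau_tU^\tau_{t+1})(w,r)+\varepsilon.$$

Lemma 3 now gives the first of the following bounds, and the second follows in the same way:

$$U^n_t(w,r)\le(H^\tau_tU^\tau_{t+1})(w,r)+\varepsilon+\bar\rho,\qquad L^n_t(w,r)\ge(H^\tau_tL^\tau_{t+1})(w,r)-\varepsilon-\bar\rho.$$

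Let $s'(\xi)$ be the state that STEP 2a of iteration $\tau$ would reach from $s$ on input $\xi$. That step is greedy for $\bar v^{\tau-1}_{t+1}$, which lies between $L^\tau_{t+1}$ and $U^\tau_{t+1}$. Hence (4) yields

$$(H^\tau_tU^\tau_{t+1}-H^\tau_tL^\tau_{t+1})(w,r)\le\int D^\tau_{t+1}(s'(\xi))\,\mathcal P^\tau_t(d\xi\mid w)=g^\tau_t.$$

The bounding arrays depend on later iterations, but they are held fixed in this integral. No conditional expectation of them is taken. Combining the displays proves (8). ■

*Proof of Theorem 1:* We use summation by parts in the following form. Suppose $A\ge0$, $1\ge f_1\ge f_2\ge\dots\ge0$, and $\sum_{i\le k}u_i\le\sum_{i\le k}u'_i+A$ for every $k$ in a finite range. Then, over that range,

$$\sum_iu_if_i\le\sum_iu'_if_i+A.\tag{9}$$

For part (a), abbreviate $M=M(I)$, $\mathcal E=\mathcal E(I)$ and $\Lambda=\Lambda_b$. Note that $\Lambda\ge\ln16+3\ln b\ge2(1+\ln b)$. Set

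$$X_t=\Big(\sum_{n\in I}D^n_t(S^n_t)^2\Big)^{1/2}.$$

The left side of (3) is at most $X_t^2$, and $X_T=0$. We bound $X_t$ in terms of $X_{t+1}$ in two steps.

*Step 1: comparison with earlier visits.* Fix a state $s$ visited in period $t$ at iterations $n_1<\dots<n_\nu$ of $I$. Put $x_i=D^{n_i}_t(s)$, a nonincreasing sequence. Let $\sigma(i)=i+\lceil i/T\rceil=\lceil\beta i\rceil$, which is strictly increasing.

If $\sigma(i)\le\nu$, each slope adjacent to $s$ is sampled at least $i/T$ times in iterations $n_i,\dots,n_{\sigma(i)}-1$. Lemma 4 gives

$$x_{\sigma(i)}\le g^{n_i}_t+2\varepsilon_t(s,I)+\sqrt{32T\Lambda/i}.\tag{10}$$

Exactly $\lfloor k/\beta\rfloor$ indices $i\ge1$ satisfy $\sigma(i)\le k$, and $k\le\beta\lfloor k/\beta\rfloor+\beta$. By (9),

$$\sum_{k\le\nu}x_k^2\le\beta\Big(1+\sum_{i:\,\sigma(i)\le\nu}x_{\sigma(i)}^2\Big).$$

Sum this over the at most $M$ visited states, insert (10), and apply Minkowski's inequality. The squares of the last terms in (10) add up to at most $32MT\Lambda(1+\ln b)\le16MT\Lambda^2$. Therefore

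$$X_t\le\sqrt\beta\,\Big[\sqrt M+\Big(\sum_{n\in I}(g^n_t)^2\Big)^{1/2}+2\sqrt{\mathcal E}+4\Lambda\sqrt{MT}\Big].\tag{11}$$

*Step 2: from transition probabilities to visits.* For $t=T-1$ we have $g^n_t=0$. Let $t<T-1$. By Jensen's inequality,

$$\sum_{n\in I}(g^n_t)^2\le\sum_{s'}\sum_{n\in I}q^n_{t+1}(s')D^n_{t+1}(s')^2.$$

Suppose $s'$ is visited in period $t+1$ during $I$. The sequence $D^n_{t+1}(s')^2$ is nonincreasing, so (6) and (9) bound the inner sum by

$$\beta\sum_{n\in I}1_{\{S^n_{t+1}=s'\}}D^n_{t+1}(s')^2+\beta T\Lambda.$$

There are at most $M$ such states. By (7), all the other states together contribute at most $\beta(M+T\Lambda)$. Thus, for every $t<T$,

$$\sum_{n\in I}(g^n_t)^2\le\beta\big(X_{t+1}^2+3MT\Lambda\big).\tag{12}$$

Since $\Lambda\ge\ln16$, we have $\sqrt M+\sqrt{3MT\Lambda}\le1.5\Lambda\sqrt{MT}$. Substituting (12) into (11) gives

$$X_t\le\beta\big(X_{t+1}+5.5\Lambda\sqrt{MT}+2\sqrt{\mathcal E}\big).$$

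As $\beta^T<2.72$, backward induction yields $X_t\le15T\Lambda\sqrt{MT}+6T\sqrt{\mathcal E}$. Squaring proves (3).

For part (b), take $b=\infty$. The widths then do not depend on $a$, and they decrease to limits $D^\infty_t(s)$. We show by backward induction that $D^\infty_t(s)=0$ whenever $s$ is visited infinitely often in period $t$. This is clear for $t=T$.

Let $t<T$, and fix a visit $\tau\ge n_0$ to such a state $s$. For each adjacent slope, the count $m$ in Lemma 3 tends to infinity while $j-m$ stays constant. We may therefore let $\bar\rho\to0$ as $n\to\infty$ in (8), with $I=\{\tau,\tau+1,\dots\}$. This gives

$$D^\infty_t(s)\le\sum_{s'}q^\tau_{t+1}(s')D^\tau_{t+1}(s')+2\varepsilon_t(s,\{\tau,\tau+1,\dots\}).$$

Now let $\tau\to\infty$ along the visits to $s$. The drift term tends to zero by hypothesis. If $s'$ is visited infinitely often in period $t+1$, then $D^\tau_{t+1}(s')\to0$ by induction. Otherwise (6) shows that $\sum_nq^n_{t+1}(s')<\infty$, so $q^\tau_{t+1}(s')\to0$. The sum over $s'$ is finite, and hence $D^\infty_t(s)=0$. ■

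Because (3) holds on all intervals, a run can be partitioned after the fact.

***Corollary 1:*** Assume (A1)–(A3), and let $M=M(\{1,\dots,N\})$. Suppose that, after at most $K-1$ terms are discarded, $\sum_{n<N}\|H^{n+1}-H^n\|\le\Delta$. On the event $n_0=1$, for all such $N$, $K$, $\Delta$ and all $t<T$,

$$\sum_{n\le N}e^n_t(S^n_t)^2\le450\,KT^3M\Lambda_N^2+522\,T^2N^{1/3}(TM\Lambda_N^2\Delta)^{2/3},\tag{13}$$

$$\sum_{n\le N}e^n_t(S^n_t)\le22\,\Lambda_N\sqrt{KT^3MN}+23\,T(TM\Lambda_N^2\Delta)^{1/3}N^{2/3}.\tag{14}$$

*Proof:* Cut the run at the discarded terms. If $\Delta=0$, apply (3) to each piece. Otherwise let $\theta=(TM\Lambda_N^2\Delta/N)^{1/3}$, and also cut whenever the variation inside the current interval would exceed $\theta$. This gives at most $K+\Delta/\theta$ intervals, each with $\mathcal E(I)\le|I|\theta^2$. Summing (3) proves (13). The Cauchy–Schwarz inequality then gives (14). ■

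We end the analysis with the decisions. Let

$$F^n_t(z)=c^n_t(R^n_{t-1},z)+\sum_{r\le z}v^{*,n}_t(W^n_t,r).$$

The *loss* of a decision is $\ell^n_t=\max_zF^n_t(z)-F^n_t(R^n_t)$. By telescoping Bellman's equation, the conditional mean of $\sum_t\ell^n_t$ is the regret of iteration $n$ against the optimal policy for that iteration's distribution. The *loss per unit* is

$$\kappa^n_t=\max_{z\ne R^n_t}\frac{\big(F^n_t(z)-F^n_t(R^n_t)\big)^+}{|z-R^n_t|}.$$

***Theorem 2:*** Assume (A1)–(A3), and let $M=M(\{1,\dots,N\})$.

(a) In the setting of Corollary 1, $\sum_{n\le N}\sum_t\ell^n_t$ is at most $BT$ times the right side of (14).

(b) Suppose the distribution changes at most $K-1$ times in the first $N$ iterations. On the event $n_0=1$, for every $\theta>0$, at most $450KT^4M\Lambda_N^2/\theta^2$ of the decisions in these iterations have loss per unit at least $\theta$.

(c) Under the hypothesis of Theorem 1(b), $\ell^n_t\to0$ almost surely for every $t$.

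*Proof:* Decisions in period $T$ have no loss. Let $t<T$ and $R=R^n_t$. Moving from $R$ to $R\pm1$ does not improve the objective that the algorithm maximizes. Replacing $\bar v^{n-1}_t$ by $v^{*,n}_t$ changes the gain from either move by at most $e^n_t(S^n_t)$. Hence $F^n_t(R\pm1)-F^n_t(R)\le e^n_t(S^n_t)$ for feasible moves. Since $F^n_t$ is concave,

$$\kappa^n_t\le e^n_t(S^n_t),\qquad\ell^n_t\le B\,e^n_t(S^n_t).$$

Part (a) follows from (14), and part (b) from (13) with $\Delta=0$. For part (c), there are finitely many states, so eventually only states that are visited infinitely often occur. Theorem 1(b) applies to each of them. ■

Suppose that there are finitely many possible inputs, as in [1], and that the distributions come from a fixed finite set. Then $\kappa^n_t$ takes finitely many values, so for some $\theta>0$ part (b) counts every suboptimal decision. Part (c) gives the optimality of limiting decisions asserted in Theorem 2 of [1].

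*Remark:* Suppose STEP 2b samples all $B$ slopes at $W^n_t$, as the batch method of [1] does. The proofs then apply with $w$ as the state and all $B$ slopes declared adjacent to it, because $|U-L|_{(w,z)}\le\max_r|U(w,r)-L(w,r)|$ in (4). Theorems 1 and 2 hold for this variant with $M\le|\mathcal W|$. For concave problems, this extends the $\sqrt{|\mathcal W|N}$ dependence of [7] to changing distributions.

## VI. Lower Bounds

Call a method *local* if it sees the last input $\xi_T$ only through the sample slopes adjacent to $R_{T-1}$. It may use any decision rule, may randomize, and may know $N$, $K$ and $\Delta$. In the examples below the last decision is forced, so SPAR-Window is local.

***Theorem 3:*** Let $M=|\mathcal W|\lceil B/2\rceil$. For every local method and each case below, there is a sequence of problems satisfying (A1)–(A3), with at most $M$ states visited in each period before $T$, that has the stated properties.

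(a) If $N\ge KMB^2$, the distribution changes at most $K-1$ times, and

$$\mathbb E\sum_{n\le N}e^n_{T-1}(S^n_{T-1})\ge\tfrac1{23}\sqrt{KMN}.$$

(b) If $\Delta>0$ and $N\ge M\Delta B^3$, then $\sum_{n<N}\|H^{n+1}-H^n\|\le\Delta$, and

$$\mathbb E\sum_{n\le N}e^n_{T-1}(S^n_{T-1})\ge\tfrac1{23}(M\Delta)^{1/3}N^{2/3}.$$

*Proof:* Use the forward contract problem with $\bar x=0$, $P^E=1$, and an information state that is constant within each iteration. Put $B'=\lceil B/2\rceil$. The initial state cycles through the $M$ pairs $(w,2i-1)$ with $w\in\mathcal W$ and $1\le i\le B'$.

Fix an integer $m\ge B^2$, and divide the iterations into stretches of length $Mm$. Put

$$\theta=\frac1{8\sqrt m},\qquad\mu_i=\frac34-\frac{2i-1}{4B'}.$$

In each stretch, the demand takes values in $\{0,2,\dots,2B'\}$, with

$$\mathbb P(\hat D\ge2i\mid w)=\mu_i\pm\theta.$$

The signs are uniform and independent across $w$, $i$ and stretches. Since $\theta\le1/(4B')$, these probabilities are nonincreasing in $i$ and lie in $[1/4,3/4]$.

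At state $(w,2i-1)$, each adjacent sample slope equals $1_{\{\hat D\ge2i\}}$. Given the other signs, the method therefore has at most $m$ Bernoulli observations that depend on the current sign at $(w,i)$. The Kullback–Leibler divergence between the two possible laws of its observations is at most $m(2\theta)^2/(3/16)=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

The two candidate slopes differ by $2\theta$, so every estimate has expected absolute error at least $\theta/2$. Summing over iterations, some fixed choice of signs gives expected total error at least $N/(16\sqrt m)$.

For (a), take $m=\lceil N/(KM)\rceil$. There are at most $K$ stretches, and $B^2\le m\le2N/(KM)$.

For (b), take $m=\lceil(N/(M\Delta))^{2/3}\rceil$, so that $B^2\le m\le2(N/(M\Delta))^{2/3}$. There are at most $N/(Mm)$ changes, each of size at most $2\theta$. Their sum is at most $N/(4Mm^{3/2})\le\Delta$.

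In both cases the claim follows from $16\sqrt2<23$. ■

Thus, for fixed $T$ and in the stated ranges, both terms of (14) are optimal up to logarithms.

The next result shows that concavity cannot be dropped from Theorem 2(b), even if exploration is allowed. The argument is that of Garivier and Moulines [13].

***Proposition 1:*** Let $N=k^2$ for a positive integer $k$, and drop concavity from (A3). For every local method there is a sequence of problems with $T=1$, $B=3$, one information state and at most two changes, on which the expected number of decisions with loss at least $1/4$ is at least $\sqrt N/2$.

*Proof:* In period 0, any level can be chosen at no cost. The terminal contribution is deterministic, with slopes $(-1/4,x,-1/4)$. If $x=0$, every nonzero level loses at least $1/4$. If $x=3/4$, level 0 loses $1/2$. Level 0 reveals nothing about $x$.

Divide the run into $k$ stretches of length $k$, and first keep $x=0$ throughout. If in every stretch the method chooses a nonzero level with probability at least $1/2$, the claim holds. Otherwise there is a stretch in which it stays at level 0 with probability above $1/2$. Set $x=3/4$ in that stretch only. With the same probability the method observes no difference, and it then makes $k$ decisions with loss $1/2$. ■

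## VII. Conclusions

For finite-horizon concave single-asset problems with bounded slopes and unit response, pure exploitation does not need a fixed distribution. With two sample slopes per period and a projection ordered by age, the errors are controlled on every interval of iterations by the number of states visited and the drift at those states. The almost sure conclusion of [1] is the special case of a fixed distribution.

These guarantees are for SPAR-Window; we do not claim them for the original update of [1]. The lower bounds concern slope errors, and they match the upper bounds only for fixed $T$ and for $N$ large relative to $B$. The best dependence on $T$, the rates for very large capacities, and the best dependence of the decision loss on $B$ are not settled here.
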